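# TECHNICAL REPORT: Low-Rank Learning via a Variable-Coefficient Nuclear Norm: A Closed Form and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wycoff, Arab, Donato and Singh computed the proximal operator of $\lambda|x|$ jointly in the parameter $x$ and its penalty coefficient $\lambda$. We ask which penalties still admit such a computation when both are matrices and the penalty acts on the singular values of $\Lambda X$. For the nuclear norm, the proximal problem is convex while the product of the step sizes is at most one, although its solution cannot in general be written in radicals. Once the product reaches one, a single eigendecomposition gives the global solution. Every other convex singular value penalty has an interval of step sizes between these two regimes, and we prove that the problem is NP-hard at almost every step size in it. Among the Schatten penalties $\sum_i\sigma_i^q$ with rational $q\ge0$, the problem is solvable in polynomial time when $q=1$ and is NP-hard otherwise, at every rational step size. The hard cases include the smooth ridge penalty and the rank.

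## 1 Introduction

**Basic Optimization Problem:** Wycoff et al. (2022) learn the coefficients of the penalty $\sum_p\lambda_p|x_p|$ by taking proximal gradient steps in $x$ and $\lambda$ together, an algorithm they call VISTA. For a low-rank parameter $X\in\mathbb R^{p\times k}$, the directions that should escape shrinkage are not coordinate axes and must themselves be learned. The penalty coefficient therefore becomes a matrix $\Lambda\in\mathbb R^{m\times p}$, and each step must solve

$$
\min_{X,\Lambda}\; g(\Lambda X)+\frac{\|X-X_0\|^2}{2s_x}+\frac{\|\Lambda-\Lambda_0\|^2}{2s_\lambda},\qquad g(C)=\sum_i\phi(\sigma_i(C)). \tag{P}
$$

Here $\|\cdot\|$ is the Frobenius norm and the $\sigma_i$ are singular values. The choice $\phi(\sigma)=\sigma$ gives the nuclear norm $\|\Lambda X\|_*$, which on diagonal matrices is the variable-coefficient $\ell_1$ penalty. For which $\phi$ can (P) be solved?

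**Existing Approaches and Limitations:** Matrix weights appear in the adaptive trace norm of Bach (2008) and the reweighted nuclear norm of Mohan and Fazel (2010). In both, the weights are frozen while $X$ is updated. Gaïffas and Lecué (2011) solve a nonconvex thresholding problem in which fixed scalar weights are attached to the singular values. That problem reduces to scalars through one singular value decomposition. This reduction is unavailable for (P), since $\Lambda_0^\top\Lambda_0$ and $X_0X_0^\top$ need not commute.

Joint problems have been solved for scalars by Wycoff et al. (2022, 2024). Bauschke et al. (2022) give the projection onto pairs of orthogonal vectors, and Elser (2017) treats projection onto a matrix product constraint by iteration. Existing hardness results draw their difficulty from a design matrix (Chen et al., 2017), entrywise weights (Gillis and Glineur, 2011), or a general quadratic objective (Lai et al., 2024). Problem (P) has none of these. To our knowledge, its complexity has not been studied.

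**Motivation:** The scalar operator of Wycoff et al. contains a coincidence. Its cost stops being convex at $s_xs_\lambda=1$, and at the same value it begins to return $\lambda x=0$ for every input, an instance of what they call *dual sparsity*. They name low-rank penalties as a future direction. We show that for matrices this coincidence is what makes the computation possible.

**Brief Outline of Our Contributions:** Section 2 solves (P) for the nuclear norm and shows that no other penalty shares the coincidence. Section 3 proves that (P) is NP-hard for the other convex spectral penalties, the bridge penalties and the rank. Along the way we show that finding the nearest pair of mutually inverse matrices is NP-hard. Section 4 lists what remains open. The main text sketches the longer proofs, and the Supplementary Material gives them in full.

## 2 Matrix-Valued $\Lambda$ with Optimization

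### 2.1 Background: The Normalized Proximal Cost

Put $s=\sqrt{s_xs_\lambda}$, $t=(s_x/s_\lambda)^{1/4}$, $A=t\Lambda^\top$ and $B=X/t$, and rescale the inputs in the same way. Multiplying the cost in (P) by $s$ gives

$$
H(A,B)=\tfrac12\|A-A_0\|^2+\tfrac12\|B-B_0\|^2+s\,g(A^\top B). \tag{1}
$$

For fixed $g$ and $s$, the computational task is to take rational $A_0,B_0,\varepsilon$ and return a rational pair with $H\le\min H+\varepsilon$.

- The task is **tractable** if it can be done in time polynomial in the size of $(A_0,B_0)$ and $\log(1/\varepsilon)$.
- It is **hard** if an algorithm polynomial in that size and $1/\varepsilon$ would imply $\mathrm P=\mathrm{NP}$.

For $\alpha,\beta\ge0$, we write the value of the scalar problem of Wycoff et al. as

$$
e_s(\alpha,\beta)=\min_{a,b\ge0}\ \tfrac12(a-\alpha)^2+\tfrac12(b-\beta)^2+sab .
$$

### 2.2 The Variable-Coefficient Nuclear Norm Proximal Operator

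The first identity below is due to Fuchs and Caves (1995), who state it for the fidelity of quantum states.

**Lemma 1.** *With minima taken over orthonormal bases $o_1,\dots,o_p$ of $\mathbb R^p$,*

$$
\|A^\top B\|_*=\min\sum_i\|A^\top o_i\|\,\|B^\top o_i\|.
$$

*Hence for $g=\|\cdot\|_*$,*

$$
\min H=\min\sum_i e_s\big(\|A_0^\top o_i\|,\|B_0^\top o_i\|\big).
$$

*In an optimal basis, a minimizer is obtained by rescaling $A_0^\top o_i$ and $B_0^\top o_i$ to the lengths that solve the scalar problem.*

*Proof sketch.* Use the eigenvectors of the positive definite solution $T$ of $TAA^\top T=BB^\top$. ∎

For large steps the optimal basis is explicit.

**Theorem 1.** *Let $g$ be any function with $g(0)=0$ and $sg\ge\|\cdot\|_*$, such as the nuclear norm when $s_xs_\lambda\ge1$. Let $\Pi$ project onto the positive eigenspace of $\Delta=A_0A_0^\top-B_0B_0^\top$. Then*

$$
A^*=\Pi A_0,\qquad B^*=(I-\Pi)B_0 \tag{2}
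$$

*is a global minimizer of $H$, with value $\frac14(\|A_0\|^2+\|B_0\|^2-\|\Delta\|_*)$. It is the only minimizer if $\Delta$ is nonsingular.*

*Proof sketch.* We have $e_1(\alpha,\beta)=\frac12\min(\alpha^2,\beta^2)$, so an eigenbasis of $\Delta$ is optimal in Lemma 1. ∎

In the original variables, $\Lambda^*=\Lambda_0\Pi$ and $X^*=(I-\Pi)X_0$, where $\Pi$ projects onto the positive eigenspace of

$$
\frac{\Lambda_0^\top\Lambda_0}{s_\lambda}-\frac{X_0X_0^\top}{s_x}.
$$

For scalars this is the rule of Wycoff et al., which compares $\lambda_0/\sqrt{s_\lambda}$ with $|x_0|/\sqrt{s_x}$. For $\Lambda_0$ proportional to $I$, it is hard thresholding of singular values.

**Remark 1.** The solution is dual sparse: $\Lambda^*X^*=0$. The learned penalty vanishes on the column space of the estimate, and $X_0$ is not shrunk on that space.

**Remark 2.** The projector $\Pi$ is the optimal test of Helstrom (1976) between two quantum states, and our use of Lemma 1 follows Fuchs and van de Graaf (1999). It is elementary that (2) is the nearest pair with zero product. Theorem 1 says that a finite penalty already produces this pair, for all inputs.

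For small steps the scalar operator has a second closed form, which does not extend to matrices.

**Theorem 2.** *For $g=\|\cdot\|_*$ and $s<1$, the cost $H$ is strongly convex. For*

$$
s=\tfrac12,\qquad A_0=\begin{pmatrix}2&0\\0&6\end{pmatrix},\qquad B_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},
$$

*its minimizer is not expressible by radicals over $\mathbb Q$.*

*Proof sketch.* The cost is a maximum of strongly convex quadratics. In the example, the column space of $B^*$ is determined by a sextic with nonsolvable Galois group. ∎

Thus the nuclear norm is tractable at every rational $s$. One uses an eigendecomposition when $s\ge1$, and convex programming (Grötschel et al., 1988) when $s<1$. No other penalty has the two regimes meet.

**Theorem 3.** *Let $g$ be any real function with $g(0)=0$, and let $C$ range over the $m\times k$ matrices of rank at most $p$.*

1. *Formula (2) minimizes $H$ for all inputs if and only if $sg(C)\ge\|C\|_*$ for all $C$.*
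2. *If $H$ is convex, then $sg(C)\le\|C\|_*$ for all $C$.*

*Proof.* Sufficiency in part 1 is Theorem 1. The singular value decomposition gives $C=A^\top B$ with $AA^\top=BB^\top$ and $\|A\|^2=\|B\|^2=\|C\|_*$. Take $(A_0,B_0)=(2A,2B)$; convexity of $H$ does not depend on the input. Then $H(A,B)=\|C\|_*+sg(C)$. The point $(A,B)$ is the midpoint of $(2A,0)$ and $(0,2B)$. Both of these have cost $2\|C\|_*$, and the second is (2). The two inequalities follow. ∎

### 2.3 Deploying the Operator with VISTA

A matrix version of VISTA takes a gradient step on the smooth part of the objective and then solves (P). Because this step is solved globally, the usual descent inequality for proximal gradient methods holds with no separate restriction on $s_xs_\lambda$.

As in the scalar case, large steps suit models that allow the penalty to vanish, such as those with a quadratic cost on $\Lambda-\lambda I$. A normalizing term $-k\log|\det\Lambda|$ would rule out singular $\Lambda$.

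## 3 Other Spectral Penalties

### 3.1 Convex Penalties

Let $\phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing with $\phi(0)=0$. Then $H$ is convex in each matrix separately. Write $\phi'_0$ and $\phi'_\infty$ for the slopes of $\phi$ at zero and infinity, and let $\phi^*(u)=\sup_{\sigma\ge0}\{u\sigma-\phi(\sigma)\}$.

We call $s$ **regular** if $\phi^*$ has a second-order Taylor expansion at $1/s$. By Alexandrov's theorem, almost every $s$ with $\phi'_0<1/s<\phi'_\infty$ is regular. Every such $s$ is regular if $\phi''$ is continuous and positive on $(0,\infty)$.

**Theorem 4.** *For $g(C)=\sum_i\phi(\sigma_i(C))$:*

1. *If $s\phi'_\infty\le1$, then $H$ is convex.*
2. *If $s\phi'_0\ge1$, then (2) is a global minimizer.*
3. *If $s\phi'_0<1<s\phi'_\infty$ and $s$ is regular, then the problem is hard, even for square inputs with bounded entries.*

*The range in part 3 is empty exactly when $g$ is a multiple of the nuclear norm.*

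*Proof sketch.* For part 3, take $A_0=B_0$ diagonal, with large, distinct and nearly equal entries. There are then $2^n$ minimizers, since in each coordinate either $A$ or $B$ can be the larger factor. An off-diagonal perturbation lowers the cost much more when its two coordinates choose differently. This encodes Max-Cut. ∎

**Remark 3.** The ridge penalty $\|\Lambda X\|^2$ is hard at every step size. The Huber penalty with asymptotic slope one is convex for $s\le1$ and hard for $s>1$. The elastic net $\phi(\sigma)=\sigma+\sigma^2$ is hard for $s<1$ and has the closed form (2) for $s\ge1$.

The same proof applies to a constraint of the kind studied by Elser (2017).

**Corollary 1.** *Euclidean projection onto $\{(A,B):A^\top B=I\}$ is hard.*

### 3.2 Bridge and Rank Penalties

For a concave penalty, three outcomes compete in each direction: only $A$ survives, only $B$ survives, or both do. Theorem 1 optimizes over splittings of $\mathbb R^p$ into two orthogonal subspaces. Splittings into three behave differently.

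**Lemma 2.** *Given rational symmetric matrices $M$ and $L$, consider*

$$
\max\{\operatorname{tr}(MJ^2)+\operatorname{tr}(LJ):\ J=J^\top=J^3\}. \tag{3}
$$

*Unless $\mathrm P=\mathrm{NP}$, this value cannot be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof sketch.* Eliminating the kernel of $J$ leaves a commutator penalty that makes $J$ nearly diagonal. The signs on the diagonal then encode a cut. ∎

The feasible $J$ are the differences $P_1-P_2$ of projectors with $P_1P_2=0$. The objective in (3) is linear in these projectors.

**Theorem 5.** *Fix rational $q\ge0$ and $s>0$. Let $g(C)=\sum_i\sigma_i(C)^q$, read as the rank when $q=0$. The proximal problem is tractable if $q=1$ and hard otherwise.*

*Proof sketch.* Only $q<1$ remains. At a suitable input $A_0=B_0=yI$ the three outcomes tie, and the minimizers correspond to the feasible set of (3). A small perturbation produces its objective. ∎

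## 4 Discussion and Future Work

With a fixed matrix of coefficients, the ridge penalty has the simplest proximal operator of those considered here. Once the coefficients are learned in the same step, the ridge problem is NP-hard while the nuclear norm remains tractable. Theorem 3 explains this. The nuclear norm is both the largest penalty with a convex proximal cost and the smallest one that always gives a dual sparse solution.

Our hardness results concern worst-case global solutions, and they do not preclude useful alternating updates. Theorem 4 leaves open the null set of step sizes that are not regular. We have used one step size per matrix and left $\Lambda$ unconstrained. Entrywise preconditioning, the constraint $\Lambda\succeq0$, and the statistical properties of the resulting estimators remain to be studied.

# Supplementary Material

## S1 Extended Proofs for Section 2

### Proof of Lemma 1

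For any basis, $A^\top B=\sum_i(A^\top o_i)(B^\top o_i)^\top$. The triangle inequality shows that $\|A^\top B\|_*$ is at most the stated sum.

For equality, let $\rho=AA^\top$ and $\pi=BB^\top$, so that $\|A^\top B\|_*=\operatorname{tr}(\rho^{1/2}\pi\rho^{1/2})^{1/2}$. If both are positive definite, put

$$
T=\rho^{-1/2}(\rho^{1/2}\pi\rho^{1/2})^{1/2}\rho^{-1/2}.
$$

Then $T\rho T=\pi$. In an orthonormal eigenbasis with $To_i=w_io_i$, we have $o_i^\top\pi o_i=w_i^2\,o_i^\top\rho o_i$. Therefore

$$
\sum_i\sqrt{(o_i^\top\rho o_i)(o_i^\top\pi o_i)}=\operatorname{tr}(T\rho)=\operatorname{tr}(\rho^{1/2}\pi\rho^{1/2})^{1/2}.
$$

In the singular case, add $\delta I$ to $\rho$ and $\pi$, let $\delta\downarrow0$, and take a convergent subsequence of bases.

It follows that $H$ is the minimum over bases of

$$
\sum_i\Big[\tfrac12\|(A-A_0)^\top o_i\|^2+\tfrac12\|(B-B_0)^\top o_i\|^2+s\|A^\top o_i\|\|B^\top o_i\|\Big]. \tag{4}
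$$

For a fixed basis the summands involve separate variables. Each is minimized by aligning the two vectors with their inputs and solving the scalar problem for their lengths. ∎

### Proof of Theorem 1

The cost dominates the nuclear norm cost at $s=1$, and the two agree when $A^\top B=0$. It therefore suffices to treat that case.

For $\alpha\ge\beta$, the scalar cost equals

$$
\tfrac12(a+b-\alpha)^2+b(\alpha-\beta)+\tfrac12\beta^2 .
$$

So $e_1(\alpha,\beta)=\frac14(\alpha^2+\beta^2-|\alpha^2-\beta^2|)$, and $(\alpha,0)$ is the only minimizer if $\alpha>\beta$. Lemma 1 gives

$$
\min H=\tfrac14\Big(\|A_0\|^2+\|B_0\|^2-\max\sum_i|o_i^\top\Delta o_i|\Big).
$$

The sum equals $\operatorname{tr}(J\Delta)$ for an orthogonal matrix $J=\sum_i\pm o_io_i^\top$. Its maximum is therefore $\|\Delta\|_*$, attained at an eigenbasis. The pair (2) has zero product and cost $\frac12\|A_0\|^2-\frac12\operatorname{tr}(\Pi\Delta)$, which is the stated value.

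Suppose $\Delta$ is nonsingular, and take any minimizer together with a basis in which (4) equals $H$. Then $\operatorname{tr}(J\Delta)=\|\Delta\|_*$, which forces $J=2\Pi-I$. Each $o_i$ lies in the positive or the negative eigenspace of $\Delta$, so no scalar problem is tied. Each summand of (4) then has a unique minimizer, and together these give (2). ∎

### Proof of Theorem 2

We have $\|A^\top B\|_*=\max\{\langle AU,B\rangle:\|U\|_{\rm op}\le1\}$. For each such $U$,

$$
\tfrac12\|A\|^2+\tfrac12\|B\|^2+s\langle AU,B\rangle\ \ge\ \tfrac{1-s}2(\|A\|^2+\|B\|^2). \tag{5}
$$

So $H$ is a maximum of $(1-s)$-strongly convex quadratics.

For $\alpha\ge s\beta$, direct minimization gives

$$
e_s(\alpha,\beta)=\frac{\beta^2}2-\frac{(\beta-s\alpha)_+^2}{2(1-s^2)},\qquad b=\frac{(\beta-s\alpha)_+}{1-s^2}.
$$

In the example, set $\alpha=\|A_0^\top o\|$ and $\beta=\|B_0^\top o\|$ for a unit vector $o$. Then $\alpha\ge2>s\beta$ always. Summing $\beta^2-s^2\alpha^2$ over a basis gives $3-10<0$, so at most one basis vector has $\beta>s\alpha$. The vector $(1,0)$ does have $\beta>s\alpha$.

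By Lemma 1, $B^*$ thus has rank one, and its column space is spanned by a maximizer of $\beta-s\alpha$ on the unit circle. The direction $(1,0)$ is not critical. In the direction $(z,1)$, the condition for a critical point is

$$
\frac{z^2-z-1}{\sqrt{2z^2+2z+1}}=\frac{8z}{\sqrt{z^2+9}}.
$$

Squaring shows that $z$ is a root of

$$
f(z)=z^6-2z^5-120z^4-144z^3-72z^2+18z+9.
$$

The 3-adic valuations of the coefficients, starting from the constant term, are $2,2,2,2,1,0,0$. The Newton polygon has a segment of length 5 and slope $-2/5$. Over $\mathbb Q_3$, then, $f$ is an irreducible quintic times a linear factor whose root is a unit. A factorization over $\mathbb Q$ would require a root $\pm1$, but $f(1)=-310$ and $f(-1)=-54$.

The Galois group is therefore transitive on six roots and has order divisible by 5. It contains a 5-cycle, so it is doubly transitive and hence primitive. A solvable primitive group has prime-power degree, so this group is not solvable. Since $z$ is a ratio of two entries of $B^*$, the claim follows. ∎

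## S2 Extended Proofs for Section 3

The reductions start from a simple graph on $\{1,\dots,n\}$ with nonempty edge set $\mathcal E$. For $\omega\in\{\pm1\}^n$, let $\operatorname{cut}(\omega)$ count the edges whose ends have different signs. We use the following fact: there is a constant below one such that finding a cut of at least that fraction of the maximum is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

We may assume that $n$ is large. We write $O^*(x)$ for a quantity of norm at most $n^{O(1)}x$, where the exponent does not depend on the graph or on the small parameters chosen below. The symmetric and antisymmetric parts of a matrix $U$ are $U^{\rm s}$ and $U^{\rm a}$, and $[U,V]=UV-VU$.

### Proof of Theorem 4

By von Neumann's trace inequality, $g(C)=\sup_U\{\langle U,C\rangle-\sum_i\phi^*(\sigma_i(U))\}$. Only matrices with $\|U\|_{\rm op}\le\phi'_\infty$ contribute, so part 1 follows as in (5). Part 2 follows from Theorem 1, because $\phi(\sigma)\ge\phi'_0\sigma$. We prove part 3.

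**Step 1: The penalty near a multiple of the identity.** Regularity gives

$$
\chi(u):=s\phi^*\!\Big(\frac{1+u}s\Big)-s\phi^*\!\Big(\frac1s\Big)=cu+\frac\kappa2u^2+o(u^2),\qquad\kappa\ge0.
$$

Here $c$ maximizes $\sigma/s-\phi(\sigma)$, so $c>0$ because $s\phi'_0<1$. On $n\times n$ matrices, define

$$
\Psi(C)=sg(C)-\operatorname{tr}C+ns\phi^*(1/s).
$$

Then $\Psi(cI)=0$, and the convex conjugate of $\Psi$ is $\Psi^*(U)=\sum_i\chi(\sigma_i(I+U)-1)$.

Expanding the square root of $(I+U)^\top(I+U)$ gives

$$
\sum_i(\sigma_i-1)=\operatorname{tr}U+\tfrac12\|U^{\rm a}\|^2+O(\|U\|^3),\qquad
\sum_i(\sigma_i-1)^2=\|U^{\rm s}\|^2+O(\|U\|^3).
$$

Hence, uniformly in $n$ as $\|U\|\to0$,

$$
\Psi^*(U)=c\operatorname{tr}U+\frac c2\|U^{\rm a}\|^2+\frac\kappa2\|U^{\rm s}\|^2+o(\|U\|^2). \tag{6}
$$

Apply $\Psi(cI+Z)\ge\langle U,cI+Z\rangle-\Psi^*(U)$ with $U$ a small constant multiple of $Z/\max(1,\|Z\|)$. This yields a constant $\mu>0$ such that

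$$
\Psi(cI+Z)\ge\mu\min(\|Z\|,\|Z\|^2). \tag{7}
$$

**Step 2: The instance.** Fix an integer $y>2\sqrt c$. Put $y_i=y+i/n^2$ and $Y=\operatorname{diag}(y_i)$. Let $\tau=n^{-\nu}$ for a sufficiently large constant integer $\nu$. Set $E_{ij}=\tau(y_i-y_j)$ for each edge $i<j$, and set all other entries of $E$ to zero. The input is

$$
A_0=Y+E,\qquad B_0=Y-E,\qquad\varepsilon=\tau^3.
$$

Write

$$
S=A+B,\quad D=A-B,\quad R=S-Y,\quad Z=A^\top B-cI,\quad\eta=\|R\|+\|Z\|.
$$

Up to an additive constant, $H$ equals

$$
\widetilde H=\tfrac12\|R\|^2+\Psi(cI+Z)-\langle D,E\rangle. \tag{8}
$$

The variables are related by

$$
S^\top S-D^\top D=4cI+4Z^{\rm s},\qquad D^\top S-S^\top D=4Z^{\rm a}. \tag{9}
$$

Taking the trace of the first equation gives $D=O^*(1+\eta)$.

For a sign vector $\omega$, put $\delta_i=\omega_i\sqrt{y_i^2-4c}$ and $D_\omega=\operatorname{diag}(\delta_i)$. The point $(S,D)=(Y,D_\omega)$ has $\widetilde H=0$, so $\min\widetilde H\le0$.

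**Step 3: Localization.** We claim that if $\eta\le1$, then $D=D_\omega+O^*(\eta)$ for some $\omega$.

The second equation in (9) shows that $DY^{-1}$ is within $O^*(\eta)$ of a symmetric matrix $T$. The first then gives $T^2=W+O^*(\eta)$, where $W=I-4cY^{-2}$. Since $T$ commutes with $T^2$, we have $[T,W]=O^*(\eta)$.

The diagonal entries of $W$ are separated by at least a constant times $n^{-2}$, so the off-diagonal entries of $T$ are $O^*(\eta)$. The $W_{ii}$ are also bounded away from zero, so $T_{ii}=\pm\sqrt{W_{ii}}+O^*(\eta)$. This proves the claim.

Now suppose $\widetilde H\le\tau^3$. By (7) and (8),

$$
\min(\eta,\eta^2)=O\big(\tau^3+|\langle D,E\rangle|\big).
$$

The bound $\langle D,E\rangle=O^*(\tau(1+\eta))$ forces $\eta\le1$ when $\nu$ is large. As $E$ has zero diagonal, the claim improves that bound to $O^*(\tau\eta)$. Therefore

$$
\eta=O^*(\tau),\qquad V:=D-D_\omega=O^*(\tau),\qquad\omega_i=\operatorname{sgn}D_{ii}. \tag{10}
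$$

**Step 4: Linearization.** Up to terms quadratic in $(R,V)$, the equations (9) read

$$
\begin{aligned}
4Z^{\rm s}_{ij}&=y_iR_{ij}+y_jR_{ji}-\delta_iV_{ij}-\delta_jV_{ji},\\
4Z^{\rm a}_{ij}&=\delta_iR_{ij}-\delta_jR_{ji}-y_iV_{ij}+y_jV_{ji}.
\end{aligned} \tag{11}
$$

Under (10), eliminating $V_{ji}$ gives

$$
(\delta_iy_j+\delta_jy_i)V_{ij}=(y_iy_j+\delta_i\delta_j)R_{ij}+4cR_{ji}-4y_jZ^{\rm s}_{ij}-4\delta_jZ^{\rm a}_{ij}+O^*(\tau^2).
$$

Because $\delta_i^2y_j^2-\delta_j^2y_i^2=4c(y_i^2-y_j^2)$, for $i\ne j$ we have

$$
\gamma_{ij}:=\frac{y_i-y_j}{\delta_iy_j+\delta_jy_i}
=\frac{\delta_iy_j-\delta_jy_i}{4c(y_i+y_j)}
=\frac{d(\omega_i-\omega_j)}{8c}+O(1/n), \tag{12}
$$

where $d=\sqrt{y^2-4c}$. Consequently

$$
\langle D,E\rangle=\tau\langle F,R\rangle+\tau\langle G,Z\rangle+O^*(\tau^3). \tag{13}
$$

Here $F$ and $G$ depend on $\omega$ and vanish off the edges. For an edge $i<j$,

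$$
F_{ij}=\gamma_{ij}(y_iy_j+\delta_i\delta_j),\quad F_{ji}=4c\gamma_{ij},\quad
G^{\rm s}_{ij}=-2\gamma_{ij}y_j,\quad G^{\rm a}_{ij}=-2\gamma_{ij}\delta_j.
$$

**Step 5: The value of a sign vector.** Substitute the linear part of (13) into (8) and minimize freely over $R$ and $Z$. Since $\operatorname{tr}G=0$, the minimum is $-v(\omega)$, where

$$
v(\omega)=\tfrac12\tau^2\|F\|^2+\Psi^*(\tau G).
$$

We have $\|G\|^2=O(|\mathcal E|)$ and $\tau\|G\|\to0$. So (6) gives

$$
\frac{v(\omega)}{\tau^2}=\sum_{\substack{i<j\\ ij\in\mathcal E}}\gamma_{ij}^2\Big[\tfrac12(y_iy_j+\delta_i\delta_j)^2+8c^2+4c\delta_j^2+4\kappa y_j^2\Big]+o(|\mathcal E|).
$$

By (12), an uncut edge contributes $o(1)$. For a cut edge, $\gamma_{ij}^2\to d^2/(16c^2)$ and the bracket tends to $4y^2(c+\kappa)$. Thus, uniformly over graphs and signs as $n\to\infty$,

$$
v(\omega)=\tau^2\big(\theta\operatorname{cut}(\omega)+o(|\mathcal E|)\big),\qquad
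\theta=\frac{d^2y^2(c+\kappa)}{4c^2}>0. \tag{14}
$$

Every point satisfying (10) has $\widetilde H\ge-v(\omega)-O^*(\tau^3)$.

**Step 6: Every sign vector is realized.** Fix $\omega$. The free minimum is attained at $R=\tau F$ and, by (7), at some $Z=O^*(\tau)$. We solve (9) exactly for $V$ with these values of $R$ and $Z$.

The linear map acting on $V$ in (11) is block diagonal. Its scalar blocks are $-2\delta_i$. Its $2\times2$ blocks have bounded entries and determinant $-(\delta_iy_j+\delta_jy_i)$, which by (12) has absolute value at least a constant times $n^{-2}$. The inverse map therefore has norm $O^*(1)$.

The remaining terms are quadratic. For large $\nu$, the contraction mapping theorem gives a solution $V=O^*(\tau)$. Equation (13) applies to it, so

$$
\min\widetilde H\le-v(\omega)+O^*(\tau^3).
$$

Finally, take any $\tau^3$-optimal pair and set $\omega_i=\operatorname{sgn}(A_{ii}-B_{ii})$. Steps 3, 5 and 6 show that $\operatorname{cut}(\omega)\ge\max\operatorname{cut}-o(|\mathcal E|)$. Since $\max\operatorname{cut}\ge|\mathcal E|/2$, this is a $(1-o(1))$-approximation, and part 3 follows. ∎

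### Proof of Corollary 1

Repeat Steps 2–6 with $c=1$, taking $\Psi$ to be zero at $I$ and infinite elsewhere. Then $Z=0$, inequality (7) holds, and $\Psi^*(\tau G)=0$. Equation (14) holds with $\theta=d^2$. ∎

### Proof of Lemma 2

Let $Y=\operatorname{diag}(1,\dots,n)$ and $Q=Y^{-2}$. Let $K$ be antisymmetric, with $K_{ij}=1$ for edges $i<j$ and zero off the edges. Take $\zeta=n^{-\nu}$ for a large constant integer $\nu$, put $\tau=\zeta^2$, and define

$$
M=\begin{pmatrix}Y^2-\frac12I&0\\0&-\frac12I\end{pmatrix},\qquad
L=\begin{pmatrix}\tau^2\zeta[Q,K]&\tau Y^{-1}\\ \tau Y^{-1}&0\end{pmatrix}.
$$

We show that the value of (3) is

$$
\operatorname{tr}(Y^2-\tfrac12I)+\tau^2\big(\operatorname{tr}Q^2+\zeta^2\max\operatorname{cut}+O^*(\zeta^3)\big). \tag{15}
$$

An approximation within $\tau^2\zeta^2/4$ then determines the maximum cut.

**Upper bound.** Write $J$ and the projector $P=J^2$ in $n\times n$ blocks. After subtracting the first term of (15), the objective is

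$$
-\ell+2\tau\langle Y^{-1},J_{21}\rangle+\tau^2\zeta\langle K,[Q,J_{11}]\rangle, \tag{16}
$$

where

$$
\ell=\operatorname{tr}\big((Y^2-\tfrac12I)(I-P_{11})\big)+\tfrac12\operatorname{tr}P_{22}.
$$

Since $P$ and $I-P$ are projectors, $P_{22}\succeq P_{21}P_{21}^\top$ and $I-P_{11}\succeq P_{21}^\top P_{21}$. Hence $\ell\ge\|P_{21}Y\|^2$. We also have $\operatorname{tr}(I-P_{11})\le2\ell$ and $\|J_{21}\|^2\le\operatorname{tr}P_{22}\le2\ell$.

At a maximizer, (16) is nonnegative, as $J=I\oplus0$ gives zero. It follows that $\ell=O^*(\tau\sqrt\ell+\tau^2)$, so $\ell=O^*(\tau^2)$. The identities $J=PJ$ and $P=J^2$ now give

$$
J_{21}=P_{21}J_{11}+O^*(\tau^3),\qquad J_{11}^2=I+O^*(\tau^2).
$$

Complete the square in $P_{21}Y$ and use

$$
\|Y^{-1}J_{11}Y^{-1}\|^2=\operatorname{tr}(Q^2J_{11}^2)-\tfrac12\|[Q,J_{11}]\|^2.
$$

This bounds (16) by

$$
\tau^2\Big(\operatorname{tr}Q^2-\tfrac12\|[Q,J_{11}]\|^2+\zeta\langle K,[Q,J_{11}]\rangle+O^*(\zeta^4)\Big). \tag{17}
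$$

If $\|[Q,J_{11}]\|>2\zeta\|K\|$, the two commutator terms have negative sum and the bound follows. Otherwise the off-diagonal entries of $J_{11}$ are $O^*(\zeta)$, because the diagonal entries of $Q$ are separated by at least $n^{-3}$.

The relation $J_{11}^2=I+O^*(\zeta^4)$ then gives $(J_{11})_{ii}=\omega_i+O^*(\zeta^2)$ for some signs $\omega$. It also gives $(J_{11})_{ij}=O^*(\zeta^2)$ whenever $i\ne j$ and $\omega_i=\omega_j$.

In the commutator terms of (17), an edge $i<j$ contributes $-x^2+2\zeta x$, where $x=[Q,J_{11}]_{ij}$. This is at most $\zeta^2$ for a cut edge and $O^*(\zeta^3)$ for an uncut edge. Non-edges contribute at most zero. This proves the upper bound.

**Lower bound.** Given $\omega$, define an antisymmetric matrix $\Xi$, supported on the cut edges, by

$$
\Xi_{ij}=\frac{\zeta K_{ij}}{(Q_{ii}-Q_{jj})(\omega_j-\omega_i)}.
$$

Then $J_0=e^{\Xi}\operatorname{diag}(\omega)e^{-\Xi}$ is a symmetric involution. Up to $O^*(\zeta^2)$, the commutator $[Q,J_0]$ equals $\zeta K$ on the cut edges and zero elsewhere. Put

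$$
\Theta=\tau Y^{-1}J_0Y^{-2},\qquad U=\begin{pmatrix}I\\ \Theta\end{pmatrix}(I+\Theta^\top\Theta)^{-1/2},\qquad J=UJ_0U^\top .
$$

This $J$ is feasible, and

$$
\ell=\|\Theta Y\|^2+O^*(\tau^4),\qquad J_{21}=\Theta J_0+O^*(\tau^3),\qquad J_{11}=J_0+O^*(\tau^2).
$$

Substitution in (16) gives $\tau^2(\operatorname{tr}Q^2+\zeta^2\operatorname{cut}(\omega)+O^*(\zeta^3))$, which proves (15). ∎

### Proof of Theorem 5

Theorems 1 and 2 cover $q=1$, and Theorem 4 covers $q>1$. We take $0<q<1$ in Steps 1–3 and treat the rank in Step 4.

**Step 1: A scalar three-way tie.** Choose $r\in(\frac12,1)$ with

$$
(1-r)^2+\frac{r(1-r)}q=\frac12.
$$

Such an $r$ exists by the intermediate value theorem. Choose $y>0$ so that $a=ry$ satisfies $sqa^{2q}=a(y-a)$. Both $y$ and $a$ are algebraic. For $u,w\ge0$, put

$$
\begin{aligned}
h(u,w)&=\tfrac12(u-y)^2+\tfrac12(w-y)^2+s(uw)^q-\tfrac12y^2\\
&=\tfrac12(u+w-y)^2+\psi(uw),\qquad\text{where }\psi(x)=sx^q-x.
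\end{aligned}
$$

By construction, the function $h(u,u)=\frac12y^2-2yu+su^{2q}+u^2$ and its derivative vanish at $u=a$. Descartes' rule of signs, which holds for real exponents, allows at most two positive zeros counted with multiplicity. Hence this function is positive elsewhere and has positive second derivative at $a$.

For fixed $u+w$, the function $h$ is strictly concave in $uw$. So $h\ge0$, with zeros exactly at

$$
z_1=(y,0),\qquad z_2=(0,y),\qquad z_3=(a,a).
$$

Moreover, $h$ is at least a constant times the squared distance to these points:

- Near $z_1$ and $z_2$, use $\psi(x)\ge x$ for small $x$.
- Near $z_3$, use the positive second derivative above, together with $\psi'(a^2)=(y-2a)/a<0$ and $uw=\frac14(u+w)^2-\frac14(u-w)^2$.
- Elsewhere, use compactness and quadratic growth at infinity.

**Step 2: Stability of the matrix minimizers.** Let $H_0$ be the cost for $A_0=B_0=yI$ in dimension $N=2n$. Let $\mathcal M$ consist of the pairs

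$$
(yP_1+aP_3,\ yP_2+aP_3),
$$

where $P_1,P_2,P_3$ are orthogonal projectors summing to $I$. On $\mathcal M$ we have $H_0=Ny^2/2$. We claim that, for $\eta$ below a suitable inverse power of $n$,

$$
H_0(A,B)\le\tfrac12Ny^2+\eta\quad\Longrightarrow\quad\operatorname{dist}\big((A,B),\mathcal M\big)=O^*(\eta^{1/4}). \tag{18}
$$

List the singular values $u_i$ of $A$ in decreasing order and the singular values $w_i$ of $B$ in increasing order. For invertible matrices, $(\log\sigma_i(A^\top B))_i$ majorizes $(\log u_iw_i)_i$ (Bhatia, 1997, Section III.4). Convexity of $x\mapsto e^{qx}$ and continuity give $\sum_i\sigma_i(A^\top B)^q\ge\sum_i(u_iw_i)^q$ in general. Therefore

$$
H_0-\tfrac12Ny^2\ \ge\ y(\|A\|_*-\operatorname{tr}A)+y(\|B\|_*-\operatorname{tr}B)+\sum_ih(u_i,w_i).
$$

All terms on the right are nonnegative. So each $(u_i,w_i)$ is within $O(\sqrt\eta)$ of some $z_j$. Let $n_j$ count the pairs near $z_j$.

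The singular value decomposition gives

$$
\|A-(A^\top A)^{1/2}\|^2\le2\|A\|_{\rm op}(\|A\|_*-\operatorname{tr}A),
$$

and likewise for $B$. Hence $A$ and $B$ are within $O^*(\sqrt\eta)$ of

$$
\bar A=yP_1+aP_3,\qquad\bar B=yP_2'+aP_3'.
$$

Here $(P_j)$ and $(P'_j)$ are two triples of orthogonal projectors, each summing to $I$, with ranks $n_1,n_2,n_3$. It remains to show that the triples are close.

The ranges of $\bar A$ and $\bar B$ meet in dimension at least $n_3$, and the nonzero eigenvalues of both matrices are at least $a$. So $\bar A\bar B$ has $n_3$ singular values that are at least $a^2$. It follows that

$$
\sigma_i(A^\top B)\ge a^2-O^*(\sqrt\eta)\qquad(i\le n_3).
$$

The quadratic part of $H_0$ at $(\bar A,\bar B)$ equals $\frac12Ny^2-n_3sa^{2q}$. The hypothesis of (18) thus gives

$$
\sum_i\sigma_i(A^\top B)^q\le n_3a^{2q}+O^*(\sqrt\eta).
$$

The first $n_3$ singular values are therefore $a^2+O^*(\sqrt\eta)$, and the others are $O^*(\sqrt\eta)$. In particular,

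$$
\operatorname{tr}(\bar A^2\bar B^2)\le n_3a^4+O^*(\sqrt\eta).
$$

On the other hand,

$$
\bar A^2=a^2(I-P_2)+(y^2-a^2)P_1,\qquad\bar B^2=a^2(I-P'_1)+(y^2-a^2)P'_2.
$$

Expand the trace of the product, using $\operatorname{tr}((I-P_2)(I-P'_1))\ge n_3$ and $\operatorname{tr}(P_j(I-P'_j))=\frac12\|P_j-P'_j\|^2$. This gives

$$
\operatorname{tr}(\bar A^2\bar B^2)\ge n_3a^4+\tfrac12a^2(y^2-a^2)\big(\|P_1-P'_1\|^2+\|P_2-P'_2\|^2\big).
$$

Since $a<y$, the triples differ by $O^*(\eta^{1/4})$, which proves (18).

**Step 3: The reduction.** Take $M$ and $L$ from the proof of Lemma 2, and set

$$
E_\pm=-\frac M{2a-y}\pm\frac Ly,\qquad A_0=yI+\xi E_+,\qquad B_0=yI+\xi E_-.
$$

Then

$$
H=H_0-\xi\langle A-yI,E_+\rangle-\xi\langle B-yI,E_-\rangle+O^*(\xi^2).
$$

A minimizer has norm $O^*(1)$, by comparison with $(0,0)$. Comparison with $\mathcal M$ shows that it satisfies the hypothesis of (18) with $\eta=O^*(\xi)$. Since $H_0\ge Ny^2/2$ everywhere,

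$$
\min H=\tfrac12Ny^2-\xi\max_{\mathcal M}\big\{\langle A-yI,E_+\rangle+\langle B-yI,E_-\rangle\big\}+O^*(\xi^{5/4}). \tag{19}
$$

On $\mathcal M$, with $J=P_1-P_2$, we have $A-B=yJ$ and $A+B=2aI-(2a-y)J^2$. The maximum in (19) is therefore the value of (3) plus a known constant.

Take $\xi$ to be a sufficiently small inverse power of $n$. An inverse-polynomial approximation to $\min H$ then determines the maximum cut through (15). Such an approximation is obtained by evaluating $H$ at an approximate minimizer. The algebraic inputs can be rounded to rationals, because $\min H$ is $O^*(1)$-Lipschitz in inputs of norm $O^*(1)$.

**Step 4: The rank.** For $q=0$, minimizing over triples of orthogonal projectors that sum to $I$, we have

$$
\min H=\min\big\{\tfrac12\|P_2A_0\|^2+\tfrac12\|P_1B_0\|^2+s\operatorname{tr}P_3\big\}. \tag{20}
$$

For the inequality $\le$, take $A=(I-P_2)A_0$ and $B=(I-P_1)B_0$, so that $A^\top B=A_0^\top P_3B_0$.

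For the reverse inequality, start from any $(A,B)$. Let $P_1$ project onto $\ker B^\top$, and let $P_2$ project onto $\operatorname{range}(B)\cap\ker A^\top$. Then $P_1B=0$, $P_2A=0$ and $\operatorname{rank}(A^\top B)=\operatorname{tr}P_3$.

Now set $a=y=\sqrt{2s}$ and use the inputs of Step 3. Expanding (20) gives (19) with error $O^*(\xi^2)$, and the same reduction applies. ∎

## References

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Bach, F. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research* 9.

Bauschke, H. H., M. K. Lal, and X. Wang (2022). The projection onto the cross. *Set-Valued and Variational Analysis* 30.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Chen, Y., D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*. arXiv:1501.00622.

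Elser, V. (2017). Matrix product constraints by projection methods. *Journal of Global Optimization* 68.

Fuchs, C. A. and C. M. Caves (1995). Mathematical techniques for quantum communication theory. *Open Systems & Information Dynamics* 3.

Fuchs, C. A. and J. van de Graaf (1999). Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Transactions on Information Theory* 45.

Gaïffas, S. and G. Lecué (2011). Weighted algorithms for compressed sensing and matrix completion. arXiv:1107.1638.

Gillis, N. and F. Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications* 32.

Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Helstrom, C. W. (1976). *Quantum Detection and Estimation Theory*. Academic Press.

Lai, Z., L.-H. Lim, and K. Ye (2024). Grassmannian optimization is NP-hard. arXiv preprint.

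Mohan, K. and M. Fazel (2010). Reweighted nuclear norm minimization with application to system identification. *American Control Conference*.

Papadimitriou, C. H. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43.

Wycoff, N., A. Arab, K. M. Donato, and L. O. Singh (2022). Sparse Bayesian Lasso via a variable-coefficient $\ell_1$ penalty. arXiv:2211.05089.

Wycoff, N., L. O. Singh, A. Arab, and K. M. Donato (2024). Proximal iteration for nonlinear adaptive Lasso. arXiv:2412.05726.
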